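# Gap-based exploration with correlated arms: when pulling the two contenders is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap-based methods for best arm identification pull only the current leader and its strongest challenger. With correlated arms this can be arbitrarily wasteful, because a poor arm may be the best instrument for comparing two good ones. We show that no such waste occurs when the prior is Gaussian with a diagonally dominant precision matrix and the noise is Gaussian with a known, common variance. This class includes graph Laplacian, nested hierarchical and Brownian priors. For these priors, a pairwise version of BayesGap is competitive instance by instance with every adaptive policy held to half the tolerance and a slightly higher confidence. With $K$ arms and $\log(1/\delta)\gtrsim\eta^{-2}\log K$, it reaches posterior error $\delta$ using, with high probability under the prior, $O(\eta^{-2})$ times the pulls needed to reach error $\delta^{1+O(\eta)}$, plus $4K$. A similar result, with a kernel-dependent loss in the confidence level, holds for Matérn priors of smoothness $\nu<1$. Both conditions are sharp in the worst case over prior means: the overhead is unbounded if dominance is relaxed by any fixed factor, or if $\nu\ge1$.

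## 1. Introduction

In best arm identification, a decision maker spends noisy pulls on $K$ arms and then names one whose mean is within $\epsilon$ of the largest. Many popular methods find the arm that looks best, find an arm likely to beat it, and pull one or both. LUCB (Kalyanakrishnan et al., 2012), UGapE (Gabillon et al., 2012) and top-two sampling (Russo, 2016) all work this way. Hoffman et al. (2013) brought this design to correlated arms. Their algorithm, BayesGap, computes its indices from a joint Gaussian posterior.

Consider their motivating application, a network of traffic sensors. A reading at one location says a great deal about its neighbours, and BayesGap benefits from this in experiments. Its analysis does not, because it bounds the variance of each arm after discarding the pulls of all other arms. This leaves open how much of the available correlation a two-contender rule really uses.

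The later literature suggests a pessimistic answer. Soare et al. (2014) gave a linear bandit in which an efficient method must concentrate on a clearly suboptimal arm. Algorithms for correlated arms have since searched over all arms for informative pulls (Xu et al., 2018) or solved a sequence of optimal design problems (Chen et al., 2017; Fiez et al., 2019; Katz-Samuels et al., 2020). The design-based methods match an oracle allocation up to a union bound and a factor logarithmic in the smallest gap.

For rewards that are smooth on a graph, Kocák & Garivier (2020) obtain asymptotic optimality by tracking the oracle allocation, and Thaker et al. (2022) give graph-dependent bounds for an elimination method. These results are frequentist. In the Bayesian setting, Nguyen et al. (2025) bound the error of fixed, prior-dependent allocations.

We prove that the pessimism is unwarranted for a large class of priors. If the prior precision is diagonally dominant, then *any* rule that pulls only unresolved pairs, in *any* order, stays within a constant factor of an allocation that knows the true means and resolves them slightly more finely. The constant does not depend on the graph, its weights, the gaps or the number of arms. No design problem has to be solved. To our knowledge, this is the first non-asymptotic instance-optimality result for two-contender rules on correlated arms.

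Section 2 states the problem and defines a notion of hardness that accounts for correlation. Section 3 reduces the analysis to a deterministic property of the prior, which we call locality, and gives a lower bound for all policies. Section 4 establishes locality for diagonally dominant priors and for rough Matérn priors. Section 5 shows that both conditions are sharp. The remaining proofs are in the appendix.

## 2. Problem formulation

There are $K\ge2$ arms with mean vector $\mu\sim\mathcal N(m,\Sigma)$, where $\Sigma$ is positive definite. We write $P=\Sigma^{-1}$. Pulling arm $k$ returns $\mu_k$ plus independent $\mathcal N(0,\sigma^2)$ noise. The decision maker knows $m$, $\Sigma$ and $\sigma$, and all probabilities include the draw of $\mu$.

Let $k^*$ be the best arm and let $\Delta_k=\mu_{k^*}-\mu_k$. Recommending arm $k$ is an *error at tolerance* $\epsilon\ge0$ if $\Delta_k>\epsilon$. We write $\Phi$ for the standard normal distribution function, and use $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

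An *allocation* is a vector $n\in[0,\infty)^K$, with size $|n|=\sum_k n_k$. Define

$$
\Sigma(n)=\big(P+\sigma^{-2}\operatorname{diag}(n)\big)^{-1},\qquad
s_{jk}(n)^2=(e_j-e_k)^T\Sigma(n)(e_j-e_k).
$$

After adaptive sampling with pull counts $N$, the posterior is Gaussian with covariance $\Sigma(N)$. This also holds at stopping times. Thus the *width* $s_{jk}(N)$ is the posterior standard deviation of $\mu_j-\mu_k$. Widths satisfy the triangle inequality and do not increase when pulls are added.

It is convenient to add a fictitious arm $0$ with $e_0=0$, so that $s_{k0}$ is a marginal standard deviation. Pulling arm $0$ does nothing, and it is never recommended.

We define the *hardness* of $\mu$ at confidence level $\gamma$ as

$$
H(\mu;\gamma,\epsilon)=\min\Big\{|n|:\ \text{for some } i\in[K],\ \ \gamma\, s_{ik}(n)\le \epsilon+\mu_i-\mu_k\ \text{ for all }k\in[K]\Big\}. \tag{1}
$$

This is the cost of certifying an $\epsilon$-best arm for a designer who knows $\mu$ and may pull any arm. It is a Bayesian form of the oracle complexity of Soare et al. (2014).

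Sampling each arm separately gives

$$
H\le4\gamma^2\sigma^2\sum_{k\ne k^*}(\Delta_k+\epsilon)^{-2},
$$

which is of the order used by Hoffman et al. (2013). Correlation can make $H$ much smaller. Suppose the arms fall into $q$ groups, and differences within a group have prior standard deviation at most $\epsilon/(4\gamma)$. Sampling one arm per group then gives $H\le 8q\gamma^2\sigma^2/\epsilon^2$, whatever the value of $K$.

## 3. General gap-based exploration

Let $N(t)$ and $\hat\mu(t)$ be the pull counts and the posterior mean at the start of round $t$. We abbreviate $s_{jk}(N(t))$ to $s_{jk}(t)$. Algorithm 1 uses the pairwise gap index of Xu et al. (2018) and, like LUCB, pulls both contenders. It needs no estimate of the hardness.

**Algorithm 1.** Pairwise gap-based exploration with parameters $\beta>0$ and $\epsilon\ge0$.

For $t=1,2,\dots$

1. Let $J=\arg\max_k\hat\mu_k(t)$.
2. For $k\ne J$, let $U_k=\hat\mu_k(t)-\hat\mu_J(t)+\beta s_{Jk}(t)$.
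3. Let $j=\arg\max_{k\ne J}U_k$ and $B=U_j$.
4. If $B\le\epsilon$, stop and recommend $J$. Otherwise pull $J$ and $j$ once each.

Let $\tau$ be the number of rounds in which pulls are made, so that the algorithm uses $2\tau$ pulls.

The analysis rests on one property of the prior, which involves no rewards and no randomness.

**Definition 1.** Consider any sequence of pairs $(j_t,k_t)$ of distinct arms from $\{0,\dots,K\}$, where both arms of the pair are pulled in round $t$. For $\kappa>1$, an allocation $n$ *covers* round $t$ if

$$
\kappa\, s_{j_tk_t}(n)\le s_{j_tk_t}(t).
$$

The prior is *$(\kappa,C,T_0)$-local* at noise level $\sigma$ if, for every such sequence, every allocation $n$ covers at most $C|n|+T_0$ rounds.

Informally, locality says that a cheap allocation cannot keep outperforming direct measurement.

**Theorem 1.** *Suppose the prior is $(\kappa,C,T_0)$-local. Let $0<b\le\beta$ and $\gamma=\kappa(\beta+3b)$. For every integer $T\ge1$, Algorithm 1 satisfies*

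$$
\Pr\Big(\tau\ge T\ \text{ and }\ C\,H(\mu;\gamma,\epsilon/2)+T_0\le T/2\Big)\le 2Ke^{-b^2/2}.
$$

*When it stops, its posterior probability of error at tolerance $\epsilon$ is at most $\tfrac K2e^{-\beta^2/2}$.*

The parameter $b$ appears only in the analysis. The next result shows that the hardness is also necessary, for every Gaussian prior.

**Theorem 2.** *Let $\gamma,b>0$. Consider any policy that stops after $\tau^\circ\le\infty$ pulls. Suppose that whenever it stops, its recommendation has posterior probability of error at most $\Phi(-\gamma-b)$ at tolerance $\epsilon$. Then*

$$
\Pr\big(\tau^\circ<H(\mu;\gamma,\epsilon)\big)\le\tfrac K2e^{-b^2/2}.
$$

Together, the two theorems compare Algorithm 1 with an arbitrary policy run on the same $\mu$.

**Corollary 1.** *Suppose the prior is $(\kappa,C,T_0)$-local.*

*(a) Let $0<b\le\beta$. Consider any policy that stops only with posterior error at most $\Phi(-\kappa(\beta+3b)-b)$ at tolerance $\epsilon/2$. For every $T\ge0$,*

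$$
\Pr\big(\tau^\circ\le T\ \text{ and }\ 2\tau>4(CT+T_0)\big)\le3Ke^{-b^2/2}.
$$

*(b) Let $p^*$ be the Bayes-optimal probability of error at tolerance $\epsilon/2$ with a budget of $T$ pulls. Set $c=1/(2(4\kappa+1)^2+1)$ and $\beta^2=2c\log(1/p^*)$. With a budget of $4(CT+T_0)$ pulls, Algorithm 1 has probability of error at most $6K(p^*)^c$ at tolerance $\epsilon$.*

Locality also covers BayesGap itself, which uses marginal intervals and pulls the more uncertain contender. The only substantive change is an extra term, the cost of estimating the value of one good arm.

**Corollary 2.** *Suppose the prior is $(\kappa,C,T_0)$-local and $\epsilon>0$. Run BayesGap without its initial pull of every arm, and let $\tau'$ be the number of pulls made before its gap index is first at most $\epsilon$. With $\gamma=6\kappa\beta$, for every integer $T\ge1$,*

$$
\Pr\Big(\tau'\ge T\ \text{ and }\ C\big[H(\mu;\gamma,\epsilon/2)+4\gamma^2\sigma^2/\epsilon^2\big]+T_0\le T/2\Big)\le2Ke^{-\beta^2/2}.
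$$

*The arm it proposes at that time has posterior probability of error at most $Ke^{-\beta^2/2}$.*

## 4. Local priors

### 4.1. Diagonally dominant priors

The precision $P$ is *diagonally dominant* if $\sum_{a\ne k}|P_{ka}|\le P_{kk}$ for every $k$. Examples include:

- independent arms with arbitrary variances;
- any weighted graph Laplacian plus a nonnegative diagonal, provided the sum is invertible;
- Brownian motion, and the exponential kernel on a line;
- nested hierarchical models, since marginalizing out latent nodes preserves diagonal dominance.

**Theorem 3.** *If $P$ is diagonally dominant, then for every $\sigma$ and every $\eta\in(0,\tfrac12]$ the prior is $(1+\eta,\,8/\eta^2,\,K)$-local.*

*If the off-diagonal entries of $P$ are also nonpositive, then $T_0=K$ can be replaced by $8|n^\circ|/\eta^2$, where $n^\circ$ is any allocation that brings all posterior variances down to $\sigma^2$. In particular, $T_0=0$ when all prior variances are at most $\sigma^2$.*

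*Proof.* Rescale the rewards so that $\sigma=1$, and fix a sequence of pairs and an allocation $n$. Increasing $n$ can only cover more rounds. We may therefore assume that every $n_a>0$, by adding $\omega$ to each entry and letting $\omega\to0$ at the end.

Let $\bar P$ have the same diagonal as $P$ and off-diagonal entries $-|P_{ka}|$. It is symmetric and diagonally dominant, hence positive semidefinite. Put $D=\operatorname{diag}(n)$ and $X_t=\operatorname{diag}(N(t))$, and define

$$
W_t=(\bar P+X_t+D)^{-1},\qquad \varphi(t)=W_tn,\qquad \Psi_t=n^TW_tn .
$$

The potential $\Psi_t$ does not increase with $t$. Since $W_t\preceq D^{-1}$, it satisfies

$$
0\le\Psi_t\le n^TD^{-1}n=|n|. \tag{2}
$$

We will show that $\Psi_t$ drops by a fixed amount in each covered round that contains no first pull of an arm.

Fix a covered round with pair $(j,k)$. Let

$$
v=e_j-e_k,\qquad G=(P+X_t)^{-1},\qquad G'=(P+X_t+D)^{-1},\qquad s^2=v^TGv .
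$$

We first claim that

$$
\|Gv\|_\infty\le s^2. \tag{3}
$$

The maximum principle (Lemma D1) gives $|G_{ab}|\le G_{bb}$ for all $a,b$, which proves (3) if one arm of the pair is fictitious. Otherwise it shows that

$$
(Gv)_j=G_{jj}-G_{jk}\qquad\text{and}\qquad-(Gv)_k=G_{kk}-G_{jk}
$$

are nonnegative, and these two numbers sum to $s^2$. By Lemma D1 again, the largest absolute entry of $Gv$ occurs at $j$ or $k$. This proves (3).

Because the round is covered,

$$
v^TG'v\le s_{jk}(n)^2\le s^2/(1+\eta)^2\le(1-\eta)s^2,
$$

where the last step uses $\eta\le\frac12$. We have $G-G'=G'DG$, and Lemma D2 gives $|G'_{ab}|\le (W_t)_{ab}$. Writing $\varphi_0=0$ and using (3),

$$
\eta s^2\le v^T(G-G')v=\sum_a (G'v)_a\,n_a\,(Gv)_a\le s^2\big(\varphi_j(t)+\varphi_k(t)\big).
$$

So one real arm of the pair, say $k$, has $\varphi_k(t)\ge\eta/2$.

By the Sherman–Morrison formula, pulling $k$ alone lowers the potential by

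$$
\frac{\varphi_k(t)^2}{1+(W_t)_{kk}},
$$

and pulling the other arm as well can only lower it further. If $k$ has been pulled before, then $W_t^{-1}\succeq e_ke_k^T$, so $(W_t)_{kk}\le1$. The drop is then at least $\eta^2/8$. By (2), this happens in at most $8|n|/\eta^2$ rounds. At most $K$ rounds contain a first pull, which proves the first claim.

For the second claim we have $\bar P=P$. Replacing $n$ by $n+n^\circ$ makes $(W_t)_{kk}\le1$ in every round, so first pulls need not be set aside. ∎

For a Laplacian prior, the proof has an interpretation in terms of electrical networks (Doyle & Snell, 1984). Each pull connects an arm to ground. Give the pulls in $n$ a ground of their own. Then $|n|-\Psi_t$ is the effective conductance between the two grounds. Covered rounds add to this conductance, and it can never exceed $|n|$. A related quadratic form is used as a design criterion by Ma et al. (2013). Here it serves only in the analysis, and it is built from the competitor's allocation.

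**Corollary 3.** *There is a universal constant $c_0$ with the following property. Let $P$ be diagonally dominant, let $\epsilon\ge0$ and $\eta\in(0,\frac12]$, and let $p,\delta\in(0,1)$ satisfy*

$$
\log(K/\delta)\ge\eta^{-2}\log(3K/p).
$$

*Run Algorithm 1 with $\beta^2=2\log(K/\delta)$. When it stops, its posterior error at tolerance $\epsilon$ is at most $\delta$. For every policy that stops only with posterior error at most $\delta^{1+c_0\eta}$ at tolerance $\epsilon/2$, and for every $T\ge0$,*

$$
\Pr\Big(\text{that policy uses at most }T\text{ pulls and Algorithm 1 uses more than }\tfrac{32T}{\eta^2}+4K\Big)\le p .
$$

*Proof.* Apply Corollary 1(a) with $b^2=2\log(3K/p)$. Then $1\le b\le\eta\beta$, so the level required of the competitor is at most $x=(1+7\eta)\beta$.

The bound $\Phi(-x)\ge e^{-x^2/2}/(\sqrt{2\pi}(x+1))$ gives

$$
-\log\Phi(-x)\le x^2/2+x+1=(1+O(\eta))\beta^2/2,
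$$

because $\eta\beta\ge1$. Finally, $\log K\le\eta^2\log(K/\delta)$ gives $\beta^2/2\le\log(1/\delta)/(1-\eta^2)$. Hence $\Phi(-x)\ge\delta^{1+c_0\eta}$ for a universal $c_0$. ∎

For exact identification, $\epsilon=0$, the two policies are held to the same tolerance.

### 4.2. Rough Matérn priors

A Matérn kernel of smoothness $\nu$ on $\mathbb R^d$ has spectral density proportional to $(\alpha^2+\|\omega\|^2)^{-\nu-d/2}$ (Rasmussen & Williams, 2006). Its precision matrices need not be diagonally dominant, but rough Matérn priors are local nonetheless.

**Theorem 4.** *Fix a Matérn kernel on $\mathbb R^d$ with $0<\nu<1$. There is a constant $A\ge1$, depending only on the kernel and $d$, such that for any distinct arm locations and any $\sigma$ the prior is $(15A,\,2,\,T_0)$-local with $T_0\le K$. For arms in the unit cube, one also has $T_0=O(1+\sigma^{-d/\nu})$, uniformly in $K$.*

The proof is in Appendix C. For arms in the unit cube, the bounds of Section 3 can therefore be informative even when the budget is far smaller than $K$.

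## 5. Limits of two-contender sampling

Diagonal dominance is exactly the condition under which sampling outside a set of interest is never more informative than sampling inside it.

**Theorem 5.** *The following are equivalent.*

1. *$P$ is diagonally dominant.*
2. *For every nonempty set of arms $S$ and every allocation $n$, there is an allocation $n'$ supported on $S$ with $|n'|\le|n|$ and $\Sigma(n')_{SS}\preceq\Sigma(n)_{SS}$.*

*Proof.* Take $\sigma=1$. The inverse of $\Sigma(n)_{SS}$ is the matrix of the quadratic form

$$
q_n(h)=\min\{g^T(P+\operatorname{diag}(n))g:\ g_S=h\}.
$$

For $n'$ supported on $S$, we have $q_{n'}(h)=q_0(h)+\sum_{b\in S}n'_bh_b^2$.

Assume (1), and let $g=Lh$ be the minimizer for $q_0(h)$. Then $Pg$ vanishes off $S$, so Lemma D1 gives $\|Lh\|_\infty\le\|h\|_\infty$ for all $h$. Hence each row of $L$ has $\ell_1$ norm at most one, and

$$
(Lh)_a^2\le\sum_b|L_{ab}|h_b^2.
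$$

Set $n'_b=\sum_an_a|L_{ab}|$, which for Laplacian priors is the classical balayage of $n$ onto $S$. Then $|n'|\le|n|$ and

$$
q_n(h)\le q_0(h)+\sum_an_a(Lh)_a^2\le q_{n'}(h).
$$

This proves (2).

Now assume (2). Take $S=[K]\setminus\{a\}$ and $n=ue_a$, and put $\ell_b=-P_{ab}/P_{aa}$ for $b\in S$. Minimizing over $g_a$ gives

$$
q_n(h)=q_0(h)+\frac{(\ell^Th)^2}{1/u+1/P_{aa}}.
$$

Evaluate $q_n\le q_{n'}$ at a sign vector $h$ with $\ell^Th=\|\ell\|_1$. Since $|n'|\le u$, we get $\|\ell\|_1^2\le1+u/P_{aa}$. Letting $u\to0$ proves dominance in row $a$. ∎

Over a family of priors, even a slight loss of dominance can be arbitrarily costly. The same is true once a Matérn kernel reaches smoothness one. The examples below use the informative-arm mechanism of Soare et al. (2014).

**Theorem 6.** *Fix $\sigma,\beta>0$, an integer $R\ge1$, a number $\delta\in(0,\frac1{20}]$, and one of the following families of Gaussian priors with arbitrary means.*

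*(a) For a given $\eta\in(0,1]$, the priors whose precision has nonpositive off-diagonal entries and satisfies $\sum_{a\ne k}|P_{ka}|\le(1+\eta)P_{kk}$ for every $k$.*

*(b) The priors on four points of the real line given by a fixed Matérn kernel with $\nu\ge1$, or by a fixed squared-exponential kernel.*

*The family contains a prior for which, at some budget $T\ge K$:*

- *some policy finds the best arm with probability at least $1-\delta$ using $T$ pulls;*
- *Algorithm 1 and BayesGap, as run in Corollary 2, miss the best arm with probability at least $1/5$ given $RT$ pulls;*
- *so does every policy that pulls only arms 1 and 2, although one of these is best with probability at least $1-\delta$.*

*In case (a), one can take $K=O(\eta^{-1}\log(R/\delta))$.*

The proof is in Appendix E. It chooses an unfavourable prior mean, so it does not say that gap-based methods fail for every smooth prior.

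## 6. Conclusion

Two-contender exploration uses correlation essentially as well as any policy when the prior precision is diagonally dominant or the kernel is Matérn with $\nu<1$. The first case rests on a maximum principle and a conductance argument, and its constants are universal. Just outside either class, pulling clearly suboptimal arms can save an unbounded factor.

The guarantees are Bayesian and assume a correct prior and Gaussian noise of equal variance. They compare with policies held to a higher confidence and, for $\epsilon>0$, to half the tolerance. We have not proved frequentist versions, which would require control of the bias that adaptive sampling introduces into the posterior mean.

## References

A. D. Bull. Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research*, 12, 2011.

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. In *COLT*, 2017.

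P. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. In *NeurIPS*, 2019.

V. Gabillon, M. Ghavamzadeh, and A. Lazaric. Best arm identification: A unified approach to fixed budget and fixed confidence. In *NeurIPS*, 2012.

M. W. Hoffman, B. Shahriari, and N. de Freitas. Best arm identification via Bayesian gap-based exploration. arXiv:1303.6746, 2013.

S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. In *NeurIPS*, 2020.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

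T. Kocák and A. Garivier. Best arm identification in spectral bandits. In *IJCAI*, 2020.

Y. Ma, R. Garnett, and J. Schneider. Σ-optimality for active learning on Gaussian random fields. In *NeurIPS*, 2013.

N. Nguyen, I. Aouali, A. György, and C. Vernade. Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. In *AISTATS*, 2025.

J. Plesník. A heuristic for the p-center problem in graphs. *Discrete Applied Mathematics*, 17, 1987.

C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

D. Russo. Simple Bayesian algorithms for best arm identification. In *COLT*, 2016.

M. Soare, A. Lazaric, and R. Munos. Best-arm identification in linear bandits. In *NeurIPS*, 2014.

P. Thaker, M. Malu, N. Rao, and G. Dasarathy. Maximizing and satisficing in multi-armed bandits with graph information. In *NeurIPS*, 2022.

L. Xu, J. Honda, and M. Sugiyama. A fully adaptive algorithm for pure exploration in linear bandits. In *AISTATS*, 2018.

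## A. Proof of Theorem 1

Relating the width of the selected pair to its gaps follows the approach of Gabillon et al. (2012) and Xu et al. (2018).

*Proof.* At stopping, $U_k\le\epsilon$ for each $k\ne J$. Each event $\mu_k-\mu_J>\epsilon$ therefore has posterior probability at most $\Phi(-\beta)$. A union bound gives the claim about the error.

Call a round in which pulls are made *bad* if, for some $k\ne J$,

$$
\big|(\mu_k-\mu_J)-(\hat\mu_k-\hat\mu_J)\big|>b\,s_{Jk}(t),
$$

and *good* otherwise. Since $J$ is determined by the past, each round is bad with probability at most $Ke^{-b^2/2}$. By Markov's inequality, the probability that at least $T/2$ of the first $T$ rounds are bad is at most $2Ke^{-b^2/2}$.

Let the allocation $n$ and the arm $i$ attain $H(\mu;\gamma,\epsilon/2)$ in (1). We show that $n$ covers every good round.

Fix a good round and write $s=s_{Jj}(t)$. Since $J$ has the highest posterior mean, $\epsilon<B\le\beta s$. If $J\ne k^*$, then $\hat\mu_{k^*}-\hat\mu_J\le0$ and $b\le\beta$ give

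$$
\Delta_J\le\hat\mu_{k^*}-\hat\mu_J+b\,s_{Jk^*}(t)\le\frac b\beta\,U_{k^*}\le\frac b\beta\,B\le bs .
$$

The bound $\Delta_J\le bs$ is trivial if $J=k^*$. We also have

$$
\mu_J-\mu_j\le\hat\mu_J-\hat\mu_j+bs=(\beta+b)s-B<(\beta+b)s-\epsilon .
$$

Combining the two bounds,

$$
\Delta_J+\Delta_j=2\Delta_J+\mu_J-\mu_j<(\beta+3b)s-\epsilon.
$$

The triangle inequality and (1) now give

$$
\gamma\,s_{Jj}(n)\le\gamma\,s_{iJ}(n)+\gamma\,s_{ij}(n)\le\epsilon+2\mu_i-\mu_J-\mu_j\le\epsilon+\Delta_J+\Delta_j<(\beta+3b)s .
$$

Since $\gamma=\kappa(\beta+3b)$, the round is covered.

Locality holds for every sequence and every allocation, so it applies even though $n$ depends on $\mu$. There are thus at most $C\,H(\mu;\gamma,\epsilon/2)+T_0$ good rounds. On the event in the theorem, at least $T/2$ of the first $T$ rounds must be bad. ∎

## B. Proofs of the remaining results of Section 3

*Proof of Theorem 2.* Suppose the policy stops with counts $N$, posterior mean $\hat\mu$ and recommendation $i$. For every $k\ne i$, the posterior probability that $\mu_k-\mu_i>\epsilon$ is at most $\Phi(-\gamma-b)$. Therefore

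$$
\hat\mu_k-\hat\mu_i+(\gamma+b)s_{ik}(N)\le\epsilon .
$$

Except with posterior probability at most $K\Phi(-b)$, we also have

$$
\mu_k-\mu_i\le\hat\mu_k-\hat\mu_i+b\,s_{ik}(N)\qquad\text{for all }k.
$$

On that event, $\gamma s_{ik}(N)\le\epsilon+\mu_i-\mu_k$ for all $k$. So $N$ is feasible in (1), and $\tau^\circ=|N|\ge H(\mu;\gamma,\epsilon)$. ∎

*Proof of Corollary 1.* For (a), let $\gamma=\kappa(\beta+3b)$. By Theorem 2, $\tau^\circ\le T$ implies $H(\mu;\gamma,\epsilon/2)\le T$, except with probability $\frac K2e^{-b^2/2}$. Now apply Theorem 1 with the integer $\lfloor2(CT+T_0)\rfloor+1$.

For (b), take $b=\beta$ and $\lambda=4\kappa+1$. Run the Bayes-optimal policy. Set $\tau^\circ=T$ if its final posterior error is at most $\Phi(-\lambda\beta)$, and $\tau^\circ=\infty$ otherwise. Markov's inequality and the standard bound $\Phi(-x)\ge e^{-x^2}/4$ give

$$
\Pr(\tau^\circ=\infty)\le4p^*e^{\lambda^2\beta^2}.
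$$

By part (a) and the last claim of Theorem 1, the error of Algorithm 1 is at most

$$
4p^*e^{\lambda^2\beta^2}+\tfrac72Ke^{-\beta^2/2}=\big(4+\tfrac72K\big)(p^*)^c\le6K(p^*)^c .
$$

∎

*Proof of Corollary 2.* In this proof, $L_k$ and $U_k$ denote the marginal bounds $\hat\mu_k\mp\beta s_{k0}(t)$. BayesGap sets

$$
B_k=\max_{a\ne k}U_a-L_k,\qquad J=\arg\min_kB_k,\qquad j=\arg\max_{k\ne J}U_k,
$$

and pulls the arm $a_t\in\{J,j\}$ with the longer interval. Write $B=B_J$, and let $w=2\beta s_{a_t0}(t)$ be the length of that interval.

Call a round good if every interval contains its mean. A round fails to be good with probability at most $Ke^{-\beta^2/2}$. In a good round $\Delta_J\le\max(B,0)$, which gives the claim about the error.

We always have $B\le w$. Otherwise $U_j-L_J>U_J-L_J$, so $U_j$ is the largest upper bound. This would give $B_j\le U_j-L_j\le w<B$, contradicting the choice of $J$.

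In a good round with $B>\epsilon$, we have $\Delta_J\le B\le w$ and

$$
\mu_J-\mu_j\le U_J-L_j\le(L_J+w)-(U_j-w)=2w-B.
$$

Hence $\Delta_j\le2w$. For either choice of $a_t$,

$$
\Delta_{a_t}+\epsilon<3w=6\beta s_{a_t0}(t).
$$

Take $(n,i)$ attaining $H(\mu;\gamma,\epsilon/2)$, and add $4\gamma^2\sigma^2/\epsilon^2$ to $n_i$. Then $\gamma s_{i0}(n)\le\epsilon/2$, so $\gamma s_{k0}(n)\le\Delta_k+\epsilon$ for every $k$. View round $t$ as the pair $(a_t,0)$. Since $\gamma=6\kappa\beta$, the allocation $n$ covers every good round before stopping. The proof concludes as in Appendix A. ∎

## C. Modelling rough Matérn arms

The proof combines bump functions, as in Bull (2011), with a packing argument of the kind used by Plesník (1987) and Kleinberg et al. (2008).

*Proof of Theorem 4.* Let $x_k$ be the location of arm $k$. Define the metric $\rho(j,k)=\min(\|x_j-x_k\|,1)^\nu$, and set $\rho(0,k)=1$. There is a constant $A\ge1$, depending only on the kernel and $d$, with two properties.

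- **(M1)** The prior standard deviation of $\mu_j-\mu_k$ is at most $\sqrt A\,\rho(j,k)$. For the fictitious arm we take $\mu_0=0$.
- **(M2)** For every real arm $k$ and every $r\in(0,1]$, there is $\psi\in[0,1]^K$ with $\psi_k=1$, with $\psi_a=0$ whenever $\rho(a,k)\ge r$, and with $\psi^TP\psi\le A/r^2$.

Property (M1) holds because the kernel is bounded and, for $\nu<1$,

$$
\int(1-\cos\omega^Th)\,\|\omega\|^{-2\nu-d}\,d\omega=c\|h\|^{2\nu}
$$

with $c$ finite.

For (M2), take a smooth function $f_0:\mathbb R^d\to[0,1]$ supported in the open unit ball, with $f_0(0)=1$. Put $f(x)=f_0((x-x_k)/u)$ with $u=r^{1/\nu}\le1$. Its squared norm in the reproducing kernel Hilbert space is a constant times

$$
u^d\int(\alpha^2+\|\xi\|^2/u^2)^{\nu+d/2}\,|\hat f_0(\xi)|^2\,d\xi=O(u^{-2\nu}).
$$

This norm bounds $\psi^TP\psi$ for $\psi_a=f(x_a)$.

Now fix a sequence of pairs and an allocation $n$, and let $\kappa=15A$. Consider a covered round $t$ with width $s$. Label its pair $(j_t,k_t)$ so that $k_t$ has the larger marginal variance. Then $k_t$ is a real arm and $s_{k_t0}(t)\ge s/2$. Put $r_t=s/\sqrt{8A}$. By (M1), $r_t<\rho(j_t,k_t)\le1$.

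*Few earlier pulls are near $k_t$.* Let $Q_t$ be the number of earlier pulls within distance $r_t$ of $k_t$. The posterior variance depends only on the counts, and for fixed counts it is at most the mean squared error of any linear estimator. Averaging these $Q_t$ centred observations and using (M1) gives

$$
s^2/4\le Ar_t^2+\sigma^2/Q_t
$$

whenever $Q_t>0$. Hence

$$
Q_t\le\frac{\sigma^2}{Ar_t^2}. \tag{4}
$$

*The allocation $n$ has substantial mass near $k_t$.* Let $O_t$ be the set of real arms at distance less than $r_t/5$ from $k_t$, and write $n(O_t)$ for its mass under $n$. Take $\psi$ from (M2) with radius $r_t/5$. It vanishes at $j_t$, so the Cauchy–Schwarz inequality gives

$$
1\le s_{j_tk_t}(n)^2\;\psi^T\Sigma(n)^{-1}\psi\le\frac{8Ar_t^2}{225A^2}\Big(\frac{25A}{r_t^2}+\frac{n(O_t)}{\sigma^2}\Big).
$$

Therefore

$$
n(O_t)\ge\frac{3A\sigma^2}{r_t^2}. \tag{5}
$$

*Rounds with large radius.* If $r_t>\sigma/\sqrt A$, then (4) forces $Q_t=0$. The arms $k_t$ of these rounds are thus more than $\sigma/\sqrt A$ apart. Let $T_0$ be the largest size of a set of arms with this separation. It satisfies the stated bounds.

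*The remaining rounds.* Process the other covered rounds in increasing order of $r_t$. Select a round if $O_t$ is disjoint from the sets of all previously selected rounds. Assign every round $t$ to a selected round $i$ with $r_i\le r_t$ and $O_i\cap O_t\ne\emptyset$. Then $\rho(k_t,k_i)<2r_t/5$.

Consider the rounds assigned to $i$ with $r_t\in[\lambda,5\lambda/4)$. Their arms $k_t$ are pairwise within distance $\lambda$. Applying (4) to the last of these rounds in time shows that their number is at most

$$
1+\frac{\sigma^2}{Ar_t^2}\le\frac{2\sigma^2}{A\lambda^2}.
$$

Summing over $\lambda=(5/4)^lr_i$ for $l\ge0$, at most $6\sigma^2/(Ar_i^2)$ rounds are assigned to $i$. By (5), this is at most $2n(O_i)$. The selected sets are disjoint, so there are at most $2|n|$ such rounds in total. ∎

## D. Model-specific lemmas

Both lemmas are standard, and we include the proofs for completeness.

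**Lemma D1.** *Let $Q$ be symmetric, positive definite and diagonally dominant. If $Qh$ vanishes outside a nonempty set $S$, then $\|h\|_\infty=\max_{a\in S}|h_a|$.*

*Proof.* Assume $h\ne0$. For $\omega>0$, let $g=(Q+\omega I)^{-1}Qh$. If $|g_a|$ were maximal at some $a\notin S$, then

$$
(Q_{aa}+\omega)|g_a|\le\sum_{b\ne a}|Q_{ab}||g_b|\le Q_{aa}|g_a|,
$$

which is impossible because $g\ne0$. So the maximum is attained in $S$. Letting $\omega\to0$ gives the claim for $h$. ∎

**Lemma D2.** *Let $Q$ be strictly diagonally dominant with positive diagonal. Let $\bar Q$ have the same diagonal and off-diagonal entries $-|Q_{ab}|$. Then $|(Q^{-1})_{ab}|\le(\bar Q^{-1})_{ab}$ for all $a,b$.*

*Proof.* Write $Q=\Lambda-E$, where $\Lambda$ is the diagonal part. By strict dominance, the series $Q^{-1}=\sum_{l\ge0}(\Lambda^{-1}E)^l\Lambda^{-1}$ converges absolutely. Replacing each entry of $E$ by its absolute value gives the series for $\bar Q^{-1}$. ∎

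## E. Proof of Theorem 6

*Proof.* Arms 1 and 2 will have prior mean zero and equal variances. All other arms will have prior mean $-L$, with $L$ chosen last. Write $Z=\mu_1-\mu_2$ and $V=\operatorname{Var}(Z)$.

*Construction.* We claim that, for arbitrarily large $M$ and then arbitrarily small $V$, each family contains a prior with two further arms whose difference $Z'$ satisfies

$$
\operatorname{Var}(Z'-MZ)\le V. \tag{6}
$$

For family (a), put $\lambda=1+\eta$ and consider the chain

$$
z_0\sim\mathcal N(0,V/2),\qquad z_i=\lambda z_{i-1}+\xi_i\quad(1\le i\le l),
$$

with independent $\xi_i\sim\mathcal N(0,\omega^2)$. Its precision is tridiagonal with nonpositive off-diagonal entries. After multiplying by $\omega^2$, the diagonal entry and the absolute off-diagonal sum of each row are as follows.

| Row | Diagonal entry | Off-diagonal sum |
|---|---|---|
| first | $\lambda^2+2\omega^2/V$ | $\lambda$ |
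| interior | $1+\lambda^2$ | $2\lambda$ |
| last | $1$ | $\lambda$ |

So the chain belongs to the family. Take two independent copies. Let arms 1 and 2 be their initial nodes, and let $Z'$ be the difference of their final nodes. Then (6) holds with $M=\lambda^l$ once $\omega$ is small, and $K=2(l+1)$.

For family (b), let $f$ be the centred process and let $v(h)=\operatorname{Var}(f(h)-f(0))$. As $h\downarrow0$, we have $v(h)\sim ch^2$ for $\nu>1$ and for the squared-exponential kernel, and $v(h)\sim ch^2\log(1/h)$ for $\nu=1$. In each case $v(\lambda h)/v(h)\to\lambda^2$ for fixed $\lambda>0$.

Take $Z=f(h)-f(0)$ and $Z'=f((M+2)h)-f(2h)$, so that $V=v(h)$. Then $\operatorname{Var}(Z')/V\to M^2$, and

$$
\frac{\operatorname{Cov}(Z,Z')}{V}=\frac{v(h)+v((M+2)h)-v((M+1)h)-v(2h)}{2v(h)}\longrightarrow M .
$$

So $\operatorname{Var}(Z'-MZ)/V\to0$, and (6) holds for small $h$.

*Choice of parameters.* Choose $M$ so that

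$$
a:=(1+2R)/M^2\le(\delta/4)^4.
$$

In case (a), this requires only $l=O(\eta^{-1}\log(R/\delta))$. Then choose $V$ so small that

$$
T=2\big\lfloor2\sigma^2/(RV)\big\rfloor\ge K.
$$

It follows that $2\sigma^2/(RV)\le T\le4\sigma^2/(RV)$. Finally, take $L$ large enough that arm 1 or arm 2 is best with probability at least $1-\delta/2$.

*An unrestricted policy succeeds.* Pull each of the two arms defining $Z'$ exactly $T/2$ times, and divide the difference of their sample means by $M$. By (6), the result is $Z+e$, where $e$ is centred and

$$
\operatorname{Var}(e)\le(V+4\sigma^2/T)/M^2\le aV.
$$

Its sign is wrong with probability at most

$$
\Pr\big(|Z|\le a^{1/4}\sqrt V\big)+\Pr\big(|e|\ge a^{1/4}\sqrt V\big)\le a^{1/4}+a^{1/2}\le\delta/2 .
$$

Recommending arm 1 or arm 2 according to this sign has error at most $\delta$.

*Policies confined to arms 1 and 2 fail.* Reveal $\mu_1+\mu_2$ to such a policy. This sum is independent of $Z$, because the two variances are equal. Each pull is then equivalent to observing $Z/2$ with noise variance $\sigma^2$.

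So $RT$ pulls are no more informative than a single observation of $Z$ with noise variance $4\sigma^2/(RT)\ge V$. When the signal and noise variances are equal, the best guess of the sign of $Z$ is wrong with probability $1/4$. The policy therefore misses the best arm with probability at least $1/4-\delta/2$.

*The gap-based algorithms fail.* Run either algorithm with its choices restricted to arms 1 and 2. Along this run, the widths and the shifts $\hat\mu(t)-m$ do not depend on $L$. As $L\to\infty$, the probability that the unrestricted algorithm makes a different choice within $RT$ pulls therefore tends to zero. Increase $L$ until this probability is at most $\delta/2$. The error of the unrestricted algorithm is then at least $1/4-\delta\ge1/5$. ∎
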